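\documentclass[prl,onecolumn,amsmath,amssymb]{revtex4}

\begin{document}

\title{Why do cheap links give six degrees of separation in the betweenness game? A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Samoylenko {\it et al.} studied a game in which $N$ agents buy links at a price $c$ in order to raise their betweenness centrality, with paths weighted by a positive, strictly decreasing function $f$ of their length. They proved that, for large $N$, every Nash equilibrium has diameter at most six if $c$ lies below a threshold of order $N^{1/3}$. We prove this theorem by a single count of pairs, which needs neither the hubs nor the independent sets of the original argument. The count shows that at equilibrium each node has at most $1+3c/\delta$ nodes more than three steps away, where $\delta=f(3)-f(5)$. The diameter is therefore at most six whenever $c<\delta(N-2)/6$. For fixed $f$, this linear range of costs is the best possible up to a constant factor.
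\end{abstract}

\maketitle

The idea that a handful of acquaintances suffices to join any two people appeared in fiction, in a 1929 story by Karinthy, decades before anyone tried to measure it. The letter chains of Travers and Milgram~\cite{travers} gave it empirical support, and online data later did so for hundreds of millions of people~\cite{backstrom}. Random network models account for short distances, but the distances they predict typically still grow with the population, logarithmically in small-world graphs~\cite{watts} and doubly logarithmically in certain scale-free ones~\cite{cohen}.

Another line of work treats links as the choices of self-interested agents~\cite{jackson}. In the game of Fabrikant {\it et al.}~\cite{fabrikant} agents pay to be close to the others, and Demaine {\it et al.}~\cite{demaine} bounded the diameter of its equilibria by growing balls until they hold more than half of the nodes. In other games agents are rewarded for acting as intermediaries~\cite{goyal,bei}. For unweighted betweenness, with links formed by mutual consent at vanishing cost, Istrate and Bonchi\c{s}~\cite{istrate} showed that a stable network has at most one nontrivial component, of diameter two.

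The result that concerns us is due to Samoylenko {\it et al.}~\cite{six}. They showed that, in large networks with sufficiently cheap links, the Nash equilibria of a weighted betweenness game have diameter at most six. Their proof, the only one we know of, goes through a hub. A greedy procedure extracts a large 2-independent set from any graph of small maximum degree. Such a set is incompatible with equilibrium, so a node of high degree exists. Finally, a degree threshold of order $N^{1/3}$ is tuned so that this node is within three steps of all the others.

Here we show that the hub can be bypassed. We take an arbitrary node, consider the missing links between it and the nodes far from it, and use the fact that {\it neither end} wishes to buy them. The resulting proof is one elementary lemma followed by one count, and it extends the admissible costs from order $N^{1/3}$ to order $N$.

\section{Results}

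\subsection{The game and the six degrees theorem}

Each of $N\ge2$ nodes buys links to any others it chooses, at a price $c=c(N)>0$ per link. Links are undirected and cannot be refused. The payoff of a node $v$ is its weighted betweenness
\begin{equation}
WBC(v)=\sum_{\{s,t\}\not\ni v}\frac{\sigma_{st}(v)}{\sigma_{st}}\,f(l(s,t))
\label{wbc}
\end{equation}
minus its expenditure. Here $l(s,t)$ is the distance between $s$ and $t$, $\sigma_{st}$ counts the shortest paths joining them, and $\sigma_{st}(v)$ counts those that pass through $v$. The weight $f$ is positive and strictly decreasing. We write
\[
a=f(2)-f(5),\qquad b=f(2)-f(6),\qquad \delta=f(3)-f(5).
\]

The main theorem of Ref.~\cite{six} (Theorem 2 of its Supplementary Information) states that if
\begin{equation}
c<\sqrt[3]{a^2bN/16}-b,
\label{old}
\end{equation}
then, for all sufficiently large $N$, every Nash equilibrium has diameter at most $6$. Our Theorem 1 reaches the same conclusion whenever
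\begin{equation}
c<\delta\,(N-2)/6.
\label{new}
\end{equation}
For any fixed $f$, condition~(\ref{old}) implies condition~(\ref{new}) once $N$ is large, so the original theorem follows. As in Ref.~\cite{six}, the statements concern equilibria whenever they exist.

\subsection{Remote nodes and the bound of six}

Suppose that $m$ nodes lie more than three steps away from a node $x$, and consider the $m$ links that would join them to $x$. Take any two of these remote nodes, $s$ and $t$.
\begin{itemize}
\item[{\it i)}] If $s$ and $t$ are at distance at least three, then $x$, by buying all $m$ links, would become the intermediary between $s$ and $t$.
\item[{\it ii)}] If $s$ and $t$ are at distance at most two, then $s$, by buying its own link to $x$, would become an intermediary between $x$ and $t$.
\end{itemize}
Either way, the pair is worth at least $\delta$ to a potential buyer. The number of pairs is quadratic in $m$, while the price of the links is linear, so at equilibrium $m$ is at most $1+3c/\delta$. Under condition~(\ref{new}), every node is then within three steps of a majority of the population. Two majorities share a member, and this gives the bound $3+3=6$.

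The complete proof consists of Lemma 1 and Theorem 1 in the Supplementary Information (SI) below. Both kinds of purchase appear in Ref.~\cite{six}, where the first is made inside a 2-independent set and the second by a hub. The new step is to apply them to the same set of links, so that each accounts for exactly the pairs that the other misses. The closing majority argument is standard.

\subsection{An illustrative case}

For $f(l)=1/l$ one has $\delta=2/15$. Condition~(\ref{old}) reads $c<\sqrt[3]{3N/1600}-1/3$, and condition~(\ref{new}) reads $c<(N-2)/45$. With a million nodes, the first allows prices up to about $12$ and the second up to about $22{,}000$.

\section{Discussion and outlook}

For fixed $f$, the linear order in condition~(\ref{new}) cannot be improved. As observed in Ref.~\cite{six}, the empty graph is an equilibrium when $c>f(2)(N-2)/2$, because buying $p\le N-1$ links earns only $\binom p2f(2)\le pf(2)(N-2)/2$. We do not determine the best constant.

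The original proof also produces a central hub. Although our proof does not use one, Lemma 1 recovers it in a few lines: under condition~(\ref{old}), and for every $N$, a node of maximum degree has more than $\sqrt[3]{bN/(2a)}$ neighbors and is within three steps of all nodes (Theorem 2 of the SI).

Finally, the main text of Ref.~\cite{six} describes the equilibrium diameter as equal to six, while the theorem proved there is an upper bound. Only the upper bound should be retained: for fixed $f$, $c=o(\sqrt N)$ and large $N$, every Nash equilibrium has diameter at most four (Corollary 1 of the SI). This does not conflict with the simulations of Ref.~\cite{six}, which follow a more restrictive linking rule. We leave open whether an equilibrium satisfying condition~(\ref{new}) can have diameter five or six.

\begin{center}
{\large\bf Supplementary Information}
\end{center}

\subsection{Definitions and preliminaries}

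\textbf{Definition 1.} The weight $f$ is a positive, strictly decreasing function on the positive integers. Nodes in different components are at distance $\infty$. Such a pair contributes $0$ to Eq.~(\ref{wbc}), and we set $f(\infty)=0$. The sum in Eq.~(\ref{wbc}) runs over unordered pairs of distinct nodes.

Positivity is tacit in Ref.~\cite{six}, whose Lemma 0 uses it. Some sign condition is unavoidable: condition~(\ref{old}) involves only differences of $f$, and for negative $f$ the empty graph is always an equilibrium. \\

\textbf{Definition 2.} A network is a Nash equilibrium if no node can increase its payoff by changing the set of links that it buys. We use only the following consequence: if a node $v$ buys $p$ additional links, then $WBC(v)$ increases by at most $pc$. \\

\textbf{Lemma 1.} In a Nash equilibrium, consider a purchase of $p$ additional links by a node $v$, and let $l'$ be the distance after the purchase. Let $i,j$ be positive integers, and suppose that $q$ pairs $\{s,t\}$ not containing $v$ satisfy
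\[
l'(s,t)\le i<l(s,t)\qquad\text{and}\qquad l(s,v)+l(v,t)\ge j.
\]
Then $q\,[f(i)-f(j)]\le pc$. \\

\textbf{Proof.} Take any pair $\{s,t\}$ not containing $v$. Every new path from $s$ to $t$ passes through $v$. If the distance is unchanged, then $\sigma_{st}(v)$ and $\sigma_{st}$ grow by the same amount, so the term of the pair in $WBC(v)$ does not decrease. If the distance drops, then all shortest paths are new, so the term rises from at most $f(l(s,t))$ to exactly $f(l'(s,t))$. Thus no term decreases. (This observation is Lemma 0 of Ref.~\cite{six}.)

Each of the $q$ given pairs contributes at least $f(i)$ after the purchase. Before, it contributed at most $f(j)$, since its term vanishes unless $l(s,t)=l(s,v)+l(v,t)$. Hence $WBC(v)$ increases by at least $q\,[f(i)-f(j)]$, and Definition 2 applies. $\square$

\subsection{Main results}

\subsubsection{The six degrees of separation}

\textbf{Theorem 1.} In a Nash equilibrium, each node has at most $1+3c/\delta$ nodes at distance greater than $3$ from it. In particular, if $c<\delta(N-2)/6$, the network is connected and has diameter at most $6$. \\

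\textbf{Proof.} Fix a node $x$, let $F=\{s: l(x,s)\ge4\}$, and assume that $m=|F|\ge1$. Among the pairs of nodes of $F$, let $A$ be the number at distance at least $3$ and $B$ the number at distance at most $2$.

Suppose that $x$ buys the $m$ links to $F$. Each pair $\{s,t\}$ counted by $A$ has $l'(s,t)\le2<l(s,t)$ and $l(s,x)+l(x,t)\ge8$. Since $f(2)-f(8)\ge\delta$, Lemma 1 gives
\[
\delta A\le mc.
\]

Suppose instead that a node $s\in F$ buys the link to $x$. Each other node $t\in F$ with $l(s,t)\le2$ has $l'(x,t)\le3<l(x,t)$ and $l(x,s)+l(s,t)\ge5$. By Lemma 1, there are at most $c/\delta$ such nodes $t$. Summing over $s\in F$ gives
\[
2\delta B\le mc.
\]

Therefore $\delta\,m(m-1)=2\delta(A+B)\le3mc$, that is, $m\le1+3c/\delta$.

If $c<\delta(N-2)/6$, this bound is less than $N/2$. Every ball of radius $3$ then contains more than half of the nodes, so any two such balls meet, and their centers are at distance at most $6$. $\square$ \\

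This completes the proof of the six degrees theorem. The remaining statements are not needed for it.

\subsubsection{The central hub}

\textbf{Theorem 2.} Consider a Nash equilibrium with maximum degree $K$. Then
\begin{equation}
K^2\ge N/2-1-c/b.
\label{deg}
\end{equation}
If condition~(\ref{old}) holds, then $K>\sqrt[3]{bN/(2a)}$, and every node of degree $K$ is within distance $3$ of all nodes. In particular, the diameter is at most $6$, with no further restriction on $N$. \\

\textbf{Proof.} Each node has at most $K+K(K-1)=K^2$ other nodes within distance $2$. Fix $x$, and let it buy links to the $m\ge N-1-K^2$ nodes at distance at least $3$ from it. These nodes form at least $m(m-1-K^2)/2$ pairs at distance at least $3$. Lemma 1 with $(i,j)=(2,6)$ gives $m\le K^2+1+2c/b$, which also holds if $m=0$. The two bounds on $m$ give Eq.~(\ref{deg}).

Put $y=\sqrt[3]{bN/(2a)}$. Condition~(\ref{old}) reads $c+b<ay/2$, so $y>ay/b>2$ and $y>c/a$. By Eq.~(\ref{deg}),
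\[
K^2>\frac{ay}{b}\Big(y^2-\frac12\Big)>2y^2-1>y^2 .
\]
Thus $K>y>c/a$. The last step is that of Ref.~\cite{six}. If a node $v$ of degree $K$ were at distance at least $4$ from a node $u$, it could buy the link to $u$. Lemma 1 with $(i,j)=(2,5)$, applied to the $K$ pairs formed by $u$ and a neighbor of $v$, would give $Ka\le c$, a contradiction. $\square$ \\

\textbf{Corollary 1.} Let $f$ be fixed and $c=o(\sqrt N)$. For all sufficiently large $N$, every Nash equilibrium has diameter at most $4$. \\

\textbf{Proof.} By Eq.~(\ref{deg}), for large $N$ some node $v$ has degree $K>2c/[f(2)-f(3)]$. We claim that every node $x$ is within distance $2$ of more than half of the neighbors of $v$. This is clear if $l(v,x)\le1$. Otherwise, let $v$ buy the link to $x$. Lemma 1 with $(i,j)=(2,3)$ shows that at most $c/[f(2)-f(3)]<K/2$ neighbors of $v$ are at distance at least $3$ from $x$, which proves the claim. Any two nodes are therefore within distance $2$ of the same neighbor of $v$. $\square$

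\begin{thebibliography}{99}

\bibitem{travers} J. Travers and S. Milgram, An experimental study of the small world problem, Sociometry {\bf 32}, 425 (1969).

\bibitem{backstrom} L. Backstrom, P. Boldi, M. Rosa, J. Ugander, and S. Vigna, Four degrees of separation, in {\it Proc. ACM Web Science Conference} (2012).

\bibitem{watts} D. J. Watts and S. H. Strogatz, Collective dynamics of `small-world' networks, Nature {\bf 393}, 440 (1998).

\bibitem{cohen} R. Cohen and S. Havlin, Scale-free networks are ultrasmall, Phys. Rev. Lett. {\bf 90}, 058701 (2003).

\bibitem{jackson} M. O. Jackson and A. Wolinsky, A strategic model of social and economic networks, J. Econ. Theory {\bf 71}, 44 (1996).

\bibitem{fabrikant} A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, and S. Shenker, On a network creation game, in {\it Proc. PODC} (2003), p. 347.

\bibitem{demaine} E. D. Demaine, M. Hajiaghayi, H. Mahini, and M. Zadimoghaddam, The price of anarchy in network creation games, ACM Trans. Algorithms {\bf 8}, 13 (2012).

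\bibitem{goyal} S. Goyal and F. Vega-Redondo, Structural holes in social networks, J. Econ. Theory {\bf 137}, 460 (2007).

\bibitem{bei} X. Bei, W. Chen, S.-H. Teng, J. Zhang, and J. Zhu, Bounded budget betweenness centrality game for strategic network formations, Theor. Comput. Sci. {\bf 412}, 7147 (2011).

\bibitem{istrate} G. Istrate and C. Bonchi\c{s}, Being central on the cheap: stability in heterogeneous multiagent centrality games, arXiv:2011.13163 (2020).

\bibitem{six} I. Samoylenko, D. Aleja, E. Primo, K. Alfaro-Bittner, E. Vasilyeva, K. Kovalenko, D. Musatov, A. M. Raigorodskii, R. Criado, M. Romance, D. Papo, M. Perc, B. Barzel, and S. Boccaletti, Why are there six degrees of separation in a social network?, Phys. Rev. X {\bf 13}, 021032 (2023); arXiv:2211.09463. Statement numbers refer to the arXiv version.

\end{thebibliography}

\end{document}
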